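# No Free Lunch For Noise Prediction With Repeated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The No Free Lunch theorem for noise prediction says that, under a uniform prior over target functions, data with distinct inputs leave a prior on the noise unchanged. We determine how far this extends when inputs are repeated. Let $q$ be the number of output values (cyclic noise) or a bound on the root mean square noise (additive noise), and let each input occur at most $r<q$ times. Among noise priors that no such data set can update, the largest error, in total variation up to translation, has the exact order
$$\min\left\{1,\ \frac{\log q}{r\log(2+r/\log q)}\right\}.$$
As $q\to\infty$, it tends to 1 if and only if $r=o(\log q)$. The case $r=1$ gives the original limit theorem without its boundedness assumption.

**Keywords:** No Free Lunch, Noise Prediction, Repeated Measurements, Higher Order Autocorrelation.

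*How often must an input be repeated before these noise distributions can be told apart?*

| noise (mod 6) | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| (a) | 28 | 21 | 7 | 0 | 7 | 21 |
| (b) | 27 | 25 | 12 | 1 | 3 | 16 |

Table 1: Two noise distributions, in units of $1/84$.

## 1 Introduction

No Free Lunch (NFL) theorems describe what cannot be learned without assumptions on the target function (Wolpert, 1996). Magdon-Ismail (1999) proved one for the noise. If all targets are equally likely, the posterior over noise distributions equals the prior. This is exact for cyclic noise. For thresholded additive noise it holds in the limit of a large output range, provided that the noise prior is "totally bounded" (theorem 4.8 of that paper).

The proof implicitly takes the inputs to be distinct. With $l$ random inputs on a grid of $M$ points, this requires $l=o(\sqrt M)$. Smoothness of the target is one way around the theorem, and it has been studied closely (Shen, Gao, Witten, & Han, 2020; Aronow & Lopatto, 2026). We study the other way, which is to keep the target arbitrary and let inputs recur.

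With $r$ repetitions, the data reveal the order $r$ autocorrelation, or *$r$-deck*, of the noise distribution. Earlier work asks when a deck determines a function exactly, up to translation. Order three suffices if the Fourier transform has no zeros, and higher orders can fail in general (Grünbaum & Moore, 1995; Jaming & Kolountzakis, 2003). For recent results on finite groups see Casper and Orozco (2025) and Agulnick and Busick-Warner (2026), and for stability of the reconstruction see Klebanov (1979). We need to know how large the ambiguity can be when reconstruction fails.

The closest quantitative results concern other models. Tian, Kong, and Valiant (2017) recover a population of coin biases to accuracy $\Theta(1/r)$ from $r$ tosses per coin, with constants that depend on the dimension in the multivariate case. Romanov, Bendory, and Ordentlich (2021) find a logarithmic threshold for aligning a Gaussian signal in Gaussian noise. To our knowledge, the worst case ambiguity of the $r$-deck has not been determined before.

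Theorem 4.7 determines it up to absolute constants, for all $r<q$ and for both noise models. In particular, if $r=o(\log q)$, there is a noise prior that is never updated, however many inputs are observed, and under which every guess has error $1-o(1)$. For cyclic noise, random inputs and $q\le M\le q^{O(1)}$, noise prediction remains impossible for $l=o(M\log q)$, and this order is sharp (corollary 4.8).

Section 2 answers the question above table 1, and section 3 sets up the problem. Section 4 treats boolean functions, then cyclic noise, then additive noise. Section 5 discusses the results. The longer proofs are in the appendix.

## 2 An Example Using Six Output Values

Both rows of table 1 have the form
$$P_\tau(y)=\tfrac16\left(1+\cos\tfrac{2\pi(y-\tau)}{6}\right),$$
with $\tau=0$ in (a) and $\cos(\pi\tau/3)=13/14$ in (b). Suppose that the target value $t$ at some input is uniform modulo 6. The outputs $y_1,\dots,y_r$ at that input have probability $\frac16\sum_t\prod_iP_\tau(y_i-t)$.

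This is the average, over six equally spaced points, of a trigonometric polynomial of degree $r$ in $t+\tau$. For $r\le5$ only the constant term survives, so $\tau$ has no effect. For $r=6$ the top term survives too. The answer is therefore six.

With $q$ output values the same example withstands $q-1$ repetitions, but its members lie within $O(1/q)$ of translates of one another. In the other direction, an elementary argument bounds the ambiguity by $\sqrt{2\log q/r}$ (lemma 4.5(ii)). Neither has the right order in general.

## 3 Problem Set Up

The input space has $M$ points, and the data set is $\mathcal D=\{x_\alpha,y_\alpha\}_{\alpha=1}^l$. The noise values $\xi_\alpha$ are i.i.d. with distribution $P$, and $P$ has prior $g$. The target $f$ is uniform over all functions. The inputs, the target and the pair $(P,\xi)$ are independent. We use the two models of Magdon-Ismail (1999).

- *Cyclic noise.* Everything takes values in $G=\mathbb Z_q$, and $y_\alpha=f(x_\alpha)+\xi_\alpha$.
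- *Thresholded additive noise.* The noise takes values in $G=\mathbb Z$ and the target in $\{-C,\dots,C\}$. The output is $f(x_\alpha)+\xi_\alpha$, clipped to $[-C,C]$.

The $r$-deck of $P$ is
$$A_rP(y_1,\dots,y_r)=\sum_{t\in G}\prod_{i=1}^rP(y_i-t).\tag{1}$$
This is the probability that $\xi_i-\xi_1=y_i-y_1$ for all $i\le r$. Thus $0\le A_rP\le1$ and $A_1P\equiv1$. Summing over $y_r$ gives $A_{r-1}P$.

Suppose that the input $x$ occurs $r_x\ge1$ times, with output vector $\mathbf y_x$. We call $\max_xr_x$ the *multiplicity* of $\mathcal D$. Put
$$\Lambda(P)=\prod_xA_{r_x}P(\mathbf y_x),\qquad Z=\int\Lambda\,dg,\qquad g^*(dP|\mathcal D)=\frac{\Lambda(P)}{Z}\,g(dP).\tag{2}$$
We consider only data sets that can occur, meaning $Z>0$.

**Lemma 3.1** *For cyclic noise the posterior is $g^*(\cdot|\mathcal D)$. For thresholded additive noise and any prior $g$, the posterior converges to $g^*(\cdot|\mathcal D)$ in total variation as $C\to\infty$, and its density with respect to $g$ converges pointwise.*

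PROOF: The target values at different inputs are independent and uniform, so the cyclic likelihood is proportional to $\Lambda$.

In the additive model take $C>\max|y_\alpha|$, so that no observed output was clipped. The likelihood is proportional to $\Lambda_C$, which is $\Lambda$ with each sum (1) restricted to $|t|\le C$. We have $\Lambda_C\uparrow\Lambda$, and hence $Z_C=\int\Lambda_C\,dg\uparrow Z$. Both the posterior and $g^*$ dominate the measure $\Lambda_Cg/Z$. Their distance is therefore at most $1-Z_C/Z$. ■

**Definition 3.2** *A prior $g$ is $r$-blind if $g^*(\cdot|\mathcal D)=g$ for every data set of multiplicity at most $r$.*

A constant can always be moved from the noise to the target. We therefore measure error up to translation:
$$d(P,Q)=\inf_{t\in G}\mathrm{TV}(P,Q(\cdot-t)),\qquad \mathrm{TV}(P,Q)=\tfrac12\sum_y|P(y)-Q(y)|.$$
The best guess made without data has error $b(g)=\inf_R\int d(P,R)\,g(dP)$, where $R$ ranges over all distributions on $G$. If $P,P'$ are independent draws from $g$, the triangle inequality gives
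$$\tfrac12\,\mathbb E\,d(P,P')\le b(g)\le\mathbb E\,d(P,P').\tag{3}$$

**Definition 3.3** *A noise distribution has scale $q$ if it is a distribution on $\mathbb Z_q$ (cyclic model), or a distribution on $\mathbb Z$ with $\sum_yy^2P(y)\le q^2$ (additive model). In either model, $\rho(q,r)$ is the supremum of $b(g)$ over all $r$-blind priors on distributions of scale $q$.*

We write $\omega(u)=\exp(2\pi iu)$, and $\langle u\rangle$ for the distance from $u$ to the nearest integer. We will use $|\omega(u)-1|\ge4\langle u\rangle$. We will also use the fact that the Fourier transforms of $P$ and $Q$ differ by at most $2\,\mathrm{TV}(P,Q)$.

## 4 No Free Lunch With Repeated Inputs

### 4.1 Boolean Functions

Let $q=2$, and let $1-p$ be the probability of a flip. Then
$$A_2P(0,0)=p^2+(1-p)^2,\qquad A_2P(0,1)=2p(1-p).$$
Two conflicting outputs at one input rule out $p=1$, so the original theorem does need distinct inputs. The 2-deck determines $\{p,1-p\}$, which is $P$ up to translation. Hence $\rho(2,2)=0$.

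### 4.2 Extension to More General Functions

With more output values, repetition is much less effective. We first construct priors on which the $r$-deck is constant, and then show that no construction does better by more than a constant factor. The conclusions are collected in theorem 4.7.

#### 4.2.1 Cyclic Noise

The first construction sharpens the example of section 2.

**Lemma 4.1** *For $2\le r<q$ there is a prior on distributions on $\mathbb Z_q$ with constant $r$-deck and $b(g)\ge1/(32r)$.*

PROOF: Let $K=\lfloor(q-1)/r\rfloor\ge q/(2r)$. Take $\tau$ uniform on $[0,1)$ and use the Fejér kernel
$$P_\tau(y)=\frac1q\sum_{|j|\le K}\Big(1-\frac{|j|}{K+1}\Big)\,\omega\big(j(y-\tau)/q\big).$$
A term of (1) survives the sum over $t$ only if $j_1+\dots+j_r\equiv0\pmod q$. Since $rK<q$, this sum is then zero, and $\tau$ cancels.

Let $\delta=\langle\tau-\tau'\rangle$ and $J=\lceil K/2\rceil\ge q/(4r)$. The Fourier coefficients at $1\le j\le J$ have modulus at least $1/2$. So the distance from $P_\tau$ to any translate of $P_{\tau'}$ is at least $\max_{j\le J}\langle j\sigma/q\rangle$, for some $\sigma\equiv\tau-\tau'\pmod1$.

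For any $\beta$ we have $\max_{j\le J}\langle j\beta\rangle\ge\min\{J\langle\beta\rangle,1/4\}$, as is seen from the largest $j\le J$ with $j\langle\beta\rangle\le1/2$. Since $\langle\sigma/q\rangle\ge\delta/q$, we get $d(P_\tau,P_{\tau'})\ge\delta/(4r)$. Now use $\mathbb E\delta=1/4$ in (3). ■

This construction hides one parameter. To hide many, we use frequencies with no short additive relations. Changing phases on such a set is a known way of preserving decks; compare Jaming and Kolountzakis (2003). Our task is to make the resulting distributions far apart.

**Lemma 4.2** *Let $s,h\ge1$, and let $V$ be at least the number of $a\in\mathbb Z^s$ with $\|a\|_1\le2h$. There are integers $p\le2V$ and $k_1,\dots,k_{s+2}\in[0,p]$ with the following property. For every $N>hp$, different multisets of $h$ indices have different sums $\sum k_j$ modulo $N$.*

PROOF: Take a prime $p\in(V,2V]$, so that $p>2h$. For uniform $k\in\{0,\dots,p-1\}^s$, each nonzero $a$ with $\|a\|_1\le2h$ has $a\cdot k\equiv0\pmod p$ with probability $1/p$. Hence some $k$ avoids all of these relations. Append $k_{s+1}=0$ and $k_{s+2}=p$.

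Two sums of $h$ terms that agree modulo $N$ are equal, because they lie in $[0,hp]$. Reducing modulo $p$ shows that they use each of $k_1,\dots,k_s$ equally often. Equality of the sums then gives the same for $k_{s+2}$, and the number of terms gives it for $k_{s+1}$. ■

By padding, the property also holds for multisets of any common size below $h$.

Fix an integer $B\ge1$, and put $h=rB$ and $n=s+2$. For $N>hp$ and $z\in\mathbb C^n$ with all $|z_j|=1$, define on $\mathbb Z_N$
$$F_z(y)=\frac1{\sqrt n}\sum_{j=1}^nz_j\,\omega(k_jy/N),\qquad P_z(y)=\frac{|F_z(y)|^{2B}}{N\gamma}.\tag{4}$$
The *phase prior* is the law of $P_z$ when the $z_j$ are independent and uniform on the circle. The constant is $\gamma=\mathbb E|n^{-1/2}\sum z_j|^{2B}\ge1$.

**Lemma 4.3** *Each $P_z$ is a probability distribution, and $A_rP_z$ does not depend on $z$.*

PROOF: Expand $\prod_i|F_z(y_i-t)|^{2B}$. Each term has $h$ factors from $F_z$ and $h$ from $\overline{F_z}$. By lemma 4.2, it survives the sum over $t$ only if the two multisets of indices agree, and then the $z_j$ cancel. For the same reason $\sum_y|F_z(y)|^{2B}$ does not depend on $z$, so it equals its mean $N\gamma$. ■

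**Lemma 4.4** *Let $g$ be the phase prior.*

*(i) If $B=1$, $r\ge4$ and $s\le r$, one may take $V=(17r/s)^s$, and then $b(g)\ge2^{-29}s/r$.*

*(ii) For each $\delta>0$ there are $B$, $n_0$ and $a>0$, depending only on $\delta$, such that $b(g)\ge1-3\delta-Ne^{-an}$ whenever $n\ge n_0$.*

The proof is in section 6.2. We turn to the converse.

**Lemma 4.5** *Let $P,Q$ be distributions on $\mathbb Z_N$ with the same $r$-deck.*

*(i) If $j\ge1$ is an integer with $r\ge20j$ and $N\le(r/(10j))^{2j}$, then $d(P,Q)\le40j/r$.*

*(ii) In all cases, $d(P,Q)\le\sqrt{1-N^{-2/r}}$.*

PROOF: (i) Let $\mu$ and $\nu$ be the laws of uniformly random translates of $P$ and $Q$. Their moments of order $k$ are the entries of $A_kP/N$ and $A_kQ/N$, so they agree for $k\le r$. Apply theorem 6.1 in the appendix.

(ii) Write $Q_t=Q(\cdot-t)$. We have $P^{\otimes r}\le A_rP=\sum_tQ_t^{\otimes r}$. Take square roots, multiply by $\sqrt{P^{\otimes r}}$ and sum, to get
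$$1\le\sum_t\Big(\sum_y\sqrt{P(y)Q_t(y)}\Big)^r.$$
So for some $t$ the affinity $\sum_y\sqrt{PQ_t}$ is at least $N^{-1/r}$. The claim follows from $\mathrm{TV}^2\le1-(\text{affinity})^2$. ■

#### 4.2.2 Thresholded Additive Noise

The next lemma carries both bounds over to the integers.

**Lemma 4.6**

*(i) For $2\le r<q$ there is an additive prior of scale $q$ with constant $r$-deck and $b(g)\ge1/(32r)$.*

*(ii) Let $g$ be a cyclic prior on $\mathbb Z_N$ with constant $r$-deck, where $rN\le2q$. There is an additive prior $\tilde g$ of scale $q$ with constant $r$-deck and $b(\tilde g)\ge b(g)$.*

*(iii) Let $P,Q$ on $\mathbb Z$ have scale $q$ and the same $r$-deck. Their reductions $\bar P,\bar Q$ modulo $N=5qr$ have the same $r$-deck, and $d(P,Q)\le d(\bar P,\bar Q)+2/r^2$.*

PROOF: We use the window of Bohman (1960). For an integer $N\ge1$ put $L=rN$. Let $v(\theta)=\sqrt{2L}\cos(\pi L\theta)$ for $|\theta|\le1/(2L)$, and zero elsewhere. Set
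$$w(u)=\Big|\int v(\theta)\,\omega(\theta u)\,d\theta\Big|^2.$$
Then $w(u)=O(u^{-4})$. Its transform $\hat w=v*v$ vanishes for $|\theta|\ge1/L$ and is at least $1/\pi$ for $|\theta|\le1/(2L)$. Parseval's identity for $v$ and $v'$, on an interval of length $1/N$, gives for every real $a$
$$N\sum_{u\in a+N\mathbb Z}w(u)=1,\qquad N\sum_{u\in a+N\mathbb Z}u^2w(u)=\frac{L^2}4.\tag{5}$$
The transform of $W_{\mathbf y}(t)=\prod_{i\le r}w(y_i-t)$ vanishes for $|\theta|\ge1/N$. By Poisson summation,
$$N\sum_{t\in a+N\mathbb Z}W_{\mathbf y}(t)=\int W_{\mathbf y}\qquad\text{for every real }a.\tag{6}$$

(i) Take $N=1$ and $P_\tau(y)=w(y-\tau)$, with $\tau$ uniform on $[-\frac12,\frac12)$. By (5), this is a distribution with second moment at most $(r+1)^2/4\le q^2$. By (6), its $r$-deck does not depend on $\tau$.

For $|\theta|\le1/(2r)$, Poisson summation gives $\sum_yP_\tau(y)\omega(-\theta y)=\hat w(\theta)\omega(-\theta\tau)$. Let $\delta=\langle\tau-\tau'\rangle>0$, and compare $P_\tau$ with $P_{\tau'}(\cdot-t)$ at $\theta=\delta/(2r|\tau-\tau'-t|)$. This gives $\mathrm{TV}\ge\delta/(\pi r)$ for every integer $t$. Now apply (3).

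(ii) Lift $P$ to $\tilde P(y)=N\,P(y\bmod N)\,w(y)$. By (5), $\tilde P$ reduces to $P$ modulo $N$ and has second moment $L^2/4\le q^2$. By (6),
$$A_r\tilde P(\mathbf y)=N^{r-1}A_rP(\mathbf y\bmod N)\int W_{\mathbf y}.$$
So the lifted prior has constant $r$-deck. Reduction modulo $N$ cannot increase $d$, and hence $b(\tilde g)\ge b(g)$.

(iii) The $r$-deck describes the joint law of the differences $\xi_i-\xi_1$, so equality of decks passes to the reductions. Choose an integer $|t|\le N/2$ that attains $d(\bar P,\bar Q)$.

By Chebyshev's inequality, $P$ and $Q$ each have mass at most $r^{-2}$ outside $I=[-qr,qr]$. Reduction is injective on $I\cup(I+t)$. Once the tails are removed, it therefore preserves the $\ell^1$ distance between $P$ and $Q(\cdot-t)$. Removing the tails on $\mathbb Z$ and restoring them on $\mathbb Z_N$ costs at most $4/r^2$ in $\ell^1$. ■

For integers $1\le r<q$, define
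$$m=\max\Big\{k:\binom{r+k}{k}\le q\Big\}\ge1,\qquad\varepsilon(q,r)=\min\{1,m/r\}.$$

**Theorem 4.7 (No Noisy Free Lunch With Repetition)** *The following hold in both noise models.*

*(a) A prior is $r$-blind if and only if its $r$-deck is almost surely constant. In particular, every prior is 1-blind.*

*(b) For all $1\le r<q$,*
$$2^{-35}\,\varepsilon(q,r)\le\rho(q,r)\le5400\,\varepsilon(q,r).\tag{7}$$
*The upper bound also holds for $d(P,Q)$, for any $P,Q$ of scale $q$ with the same $r$-deck. Up to absolute constants,*
$$\varepsilon(q,r)\asymp\min\Big\{1,\ \frac{\log q}{r\log(2+r/\log q)}\Big\}.\tag{8}$$

*(c) Let $q\to\infty$ with $r=r(q)<q$. Then $\rho(q,r)\to1$ if and only if $r/\log q\to0$, and $\rho(q,r)\to0$ if and only if $r/\log q\to\infty$.*

PROOF: *Part (a).* If the $r$-deck is constant, so are the lower decks, and so is $\Lambda$ in (2). Conversely, apply blindness to data with a single input repeated $r$ times. Each of the countably many numbers $A_rP(\mathbf y)$ is then almost surely equal to its mean. (This is automatic when the mean is zero.)

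*Lower bound in (7).* For $r=1$, put equal weight on the point mass at 0 and the uniform distribution on $\{0,1\}$. By (3), $b(g)\ge1/8$.

Let $r\ge2$ and $m_0=\min\{m,r\}=r\varepsilon$. If $m_0<20$, lemmas 4.1 and 4.6(i) suffice. Otherwise we use the phase prior. It is available at scale $q$ whenever
$$rhp<q.\tag{9}$$
Indeed, in the cyclic model we take $N=q$, and in the additive model we take $N=2hp$ and apply lemma 4.6(ii). In both cases $N<2q$.

Take $B=1$, $s=\lfloor m_0/20\rfloor\ge m_0/40$ and $V=(17r/s)^s$. Put $u=1+r/m_0\ge2$. Then $17r/s\le680r/m_0\le u^{11}$, so $4V\le u^{11s+2}\le u^{m_0-2}$. Consequently,
$$r^2p\le\frac{r^2}2\,u^{m_0-2}<\prod_{i=1}^{m_0}\Big(1+\frac ri\Big)=\binom{r+m_0}{m_0}\le q.$$
Thus (9) holds, and lemma 4.4(i) gives $\rho\ge2^{-29}s/r\ge2^{-35}\varepsilon$.

*Upper bound in (7).* By (a) and (3), it is enough to bound $d(P,Q)$ for equal decks. Let $m_1=m+1\le2m$. If $r<2700m_1$, then $5400\varepsilon\ge1$ and there is nothing to prove. Otherwise $q<\binom{r+m_1}{m_1}\le(3r/m_1)^{m_1}$, and so
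$$5qr\le q^3\le(3r/m_1)^{3m_1}\le\big(r/(30m_1)\big)^{6m_1}.$$
Lemma 4.5(i) applies with $j=3m_1$, both for $N=q$ and for $N=5qr$. Using lemma 4.6(iii) in the additive model, we get $d(P,Q)\le120m_1/r+2/r^2\le242\varepsilon$.

*Formula (8).* We use $(1+r/k)^k\le\binom{r+k}k\le(e(1+r/k))^k$. Taking $k=m_0$ gives $\varepsilon\log(1+1/\varepsilon)\le(\log q)/r$. If $\varepsilon<1$, taking $k=2m$ gives $(\log q)/r\le5\varepsilon\log(1+1/\varepsilon)$. Inverting these inequalities gives (8).

*Part (c).* The second equivalence follows from (b).

Suppose that $r=o(\log q)$. Fix $\delta>0$, take $B$ and $a$ from lemma 4.4(ii), and let $n=\lceil(2/a)\log q\rceil$. Splitting a vector into its positive and negative parts shows that $V=\binom{2s+2h}{2h}$ is allowed in lemma 4.2. Since $h=o(\log q)$ and $s=O(\log q)$,
$$\log V\le2h\log\big(e(1+s/h)\big)=o(\log q).$$
Hence (9) holds for large $q$, and $\rho\ge1-3\delta-2/q$. As $\delta$ is arbitrary, $\rho\to1$.

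If instead $r\ge c\log q$ along a subsequence, lemmas 4.5(ii) and 4.6(iii) give $\limsup\rho\le\sqrt{1-e^{-4/c}}<1$ along it. ■

Part (a) with $r=1$, together with lemma 3.1, gives the conclusion "posterior equals prior" of Magdon-Ismail (1999) for every prior. Total boundedness serves only to make the convergence $\Lambda_C\to1$ uniform in $P$.

### 4.3 Random Inputs

Consider cyclic noise, with $l$ inputs drawn independently and uniformly from the $M$ points. Define the minimax error
$$\mathcal R=\inf_{\hat P}\ \sup_{f,P}\ \mathbb E\,d(\hat P(\mathcal D),P).$$
No prior appears in this definition. We write $a\ll b$ for $a/b\to0$.

**Corollary 4.8**

*(a) Let $q\to\infty$ with $q\le M\le q^A$ for a fixed $A$. Then $\mathcal R\to1$ if $l\ll M\log q$, and $\mathcal R\to0$ if $l\gg M\log q$.*

*(b) Fix $1\le r<q$, and let $M\to\infty$ with $M^{1-1/r}\ll l\ll M^{1-1/(r+1)}$. Then every limit point of $\mathcal R$ lies between the two bounds in (7).*

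The proof is in section 6.3.

## 5 Discussion

Repetition reveals some features of the noise quickly. In the additive model the 2-deck already gives the variance, which is $\frac12\mathbb E(\xi_1-\xi_2)^2$. The shape of the distribution can remain almost entirely hidden until inputs are repeated on the order of $\log q$ times. Since $q$ is measured in steps of the output grid, no fixed number of repetitions is enough as that grid is refined. Beyond the threshold, the ambiguity falls like $1/r$ up to the logarithmic factor in (8), which is faster than the usual sampling rate $1/\sqrt r$.

For $r\ge2$ these are necessarily worst case statements about the noise prior, by theorem 4.7(a). If the Fourier transform of the noise is known to have no zeros, three repetitions identify it up to translation. Thus repetition lets one exchange an assumption on the target for an assumption on the noise. With $o(\log q)$ repetitions, one cannot do without both.

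We have not optimized the constants in (7). We also leave open how many inputs are needed to attain the error $\varepsilon(q,r)$ when $r$ is much larger than $\log q$.

## 6 Appendix

### 6.1 Mixtures With Equal Moments

We need Macaulay's theorem in the condensed form of Eliahou (2018); see also theorem 3.7 of Eliahou and Mazumdar (2020). It states the following. Let $H$ be the Hilbert function of a commutative graded algebra over a field, generated by finitely many elements of degree one. If $H(k)=\binom xk$ for an integer $k\ge1$ and a real $x\ge k$, then $H(k+1)\le\binom{x+1}{k+1}$.

**Theorem 6.1** *Let $\mu,\nu$ be finitely supported probability measures on the distributions on a finite set. Suppose that every polynomial of degree at most $r$ in the coordinates $P(y)$ has the same integral under both. Let $j\ge1$ be an integer with $r\ge20j$, and let $\mu$ have at most $(r/(10j))^{2j}$ atoms. Then some atom $P$ of $\mu$ and some atom $Q$ of $\nu$ satisfy $\mathrm{TV}(P,Q)\le40j/r$.*

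We weight pairs $(P,Q)$ by the square of a tapered Christoffel–Darboux kernel. The exponential taper follows the argument by which Brooks (1981) bounds a spectrum using volume growth.

PROOF: Let $u=\lfloor r/4\rfloor\ge r/5$ and $s=2u$, so that $2s\le r$. Let $H(k)$ be the dimension of the space of polynomials of degree at most $k$, viewed as functions on the atoms of $\mu$. Put $e_k=H(k)-H(k-1)$, with $H(-1)=0$.

*Step 1: the kernel.* Apply Gram–Schmidt in $L^2(\mu)$ to the monomials of degree at most $s$, in order of degree, discarding dependent ones. This gives orthonormal polynomials $\phi$, of which $e_k$ have degree $|\phi|=k$. Inner products of polynomials of degree at most $s$ are the same under $\nu$. So the $\phi$ are also orthonormal in $L^2(\nu)$, and span the polynomials of degree at most $s$ there.

For real numbers $\psi_0,\dots,\psi_s$ with $\psi_s=0$, let
$$K(P,Q)=\sum_\phi\psi_{|\phi|}\,\phi(P)\phi(Q).$$
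In $L^2(\mu\times\nu)$ we have $\|K\|^2=\sum_k\psi_k^2e_k$. We claim that
$$\iint\mathrm{TV}(P,Q)^2K^2\,d\mu\,d\nu\le\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{k=1}^s(\psi_k-\psi_{k-1})^2e_k.\tag{10}$$

*Step 2: proof of (10).* Fix $y$, and write $a=\sqrt{P(y)}$ and $b=\sqrt{Q(y)}$. Apply Gram–Schmidt to the monomials of degree at most $s-1$ for the measure $P(y)\mu(dP)$. This gives polynomials $\chi$ (none, if the measure is zero). By equality of moments they play the same role for $Q(y)\nu(dQ)$, and
$$c_{\phi\chi}:=\int P(y)\phi\chi\,d\mu=\int Q(y)\phi\chi\,d\nu.$$
Orthogonality of $\chi$ to lower degrees gives $c_{\phi\chi}=0$ if $|\chi|>|\phi|$. Orthogonality of $\phi$ gives $c_{\phi\chi}=0$ if $|\phi|>|\chi|+1$. On the atoms we have the expansions
$$a\,\phi(P)=\sum_\chi c_{\phi\chi}\,a\,\chi(P)\quad(|\phi|<s),\qquad b^2\chi(Q)=\sum_\phi c_{\phi\chi}\,\phi(Q).$$

Define
$$K_y=ab\sum_\chi\psi_{|\chi|}\chi(P)\chi(Q),\qquad U_y=aK-bK_y,\qquad U'_y=bK-aK_y.$$
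Since $\psi_s=0$, the expansions give
$$U_y=\sum_{\phi,\chi}(\psi_{|\phi|}-\psi_{|\chi|})\,c_{\phi\chi}\;a\,\chi(P)\phi(Q).$$
The functions $a\chi(P)\phi(Q)$ are orthonormal, and only terms with $|\chi|=|\phi|-1$ contribute. Bessel's inequality therefore gives
$$\|U_y\|^2\le\sum_{|\phi|\ge1}(\psi_{|\phi|}-\psi_{|\phi|-1})^2\int P(y)\phi^2\,d\mu.$$
As $\sum_yP(y)=1$, we get $\sum_y\|U_y\|^2\le\mathcal E$. Exchanging $\mu$ and $\nu$ gives $\sum_y\|U_y'\|^2\le\mathcal E$.

Now $(P(y)-Q(y))K=aU_y-bU_y'$, and $\sum_y(P(y)+Q(y))=2$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}(P,Q)^2K^2\le2\sum_y\big(U_y^2+U_y'^{\,2}\big).$$
Integrating proves (10).

*Step 3: growth of $H$.* The function $H$ is the Hilbert function of the graded algebra whose part of degree $k$ is the space defining $H(k)$. This algebra is generated in degree one. Also
$$H(u)\le\Big(\frac r{10j}\Big)^{2j}\le\Big(\frac u{2j}\Big)^{2j}\le\binom{u+2j}u,$$
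so $H(u)=\binom xu$ with $u\le x\le u+2j$. Iterating Macaulay's theorem gives $H(s)\le\binom{x+u}{2u}$. Hence
$$\frac{H(s)}{H(u)}\le\prod_{i=1}^u\frac{x+i}{u+i}\le\Big(1+\frac{2j}u\Big)^u\le\exp(2j).$$

*Step 4: the taper.* Let $\beta=2j/u\le1/2$ and $\psi_k=\exp(\beta\min\{u,s-k\})-1$. For $k\le u$ this is constant and at least $\exp(j)$. So $\|K\|^2\ge\exp(2j)H(u)\ge H(s)>0$.

For $k>u$ we have $\psi_{k-1}-\psi_k=(\exp\beta-1)(\psi_k+1)$. By Minkowski's inequality,
$$\sqrt{\mathcal E}\le(\exp\beta-1)\big(\|K\|+\sqrt{H(s)}\big)\le4\beta\|K\|.$$
By (10), some pair of atoms has $\mathrm{TV}\le4\beta\le40j/r$. ■

### 6.2 Proof of Lemma 4.4

Norms of functions refer to the uniform probability on $\mathbb Z_N$. Let $F$ be any linear combination of the functions $\omega(k_jy/N)$, and let $k\le h$. In the expansion of $F^k$, different multisets give different frequencies, and each multinomial coefficient is at most $k!$. This gives the inequality of Rudin (1960),
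$$\|F\|_{2k}^{2k}\le k!\,\|F\|_2^{2k}.\tag{11}$$

*Part (i).* The number of $a\in\mathbb Z^s$ with $\|a\|_1\le2r$ is at most $2^s\binom{2r+s}s\le(6er/s)^s$. So the stated $V$ is allowed.

Given $z,z'$, let $\delta=n^{-1/2}\min_{|c|=1}\|z-cz'\|_2$. We first show that
$$\mathrm{TV}(P_z,P_{z'})\ge\delta/40.\tag{12}$$
Absorb the best $c$ into $z'$, and let $D=|F_z|^2-|F_{z'}|^2$. The differences $k_i-k_j$ with $i\ne j$ are distinct and nonzero modulo $N$. With $\kappa=|\sum_jz_j\overline{z'_j}|/n\le1$, Parseval's identity gives
$$\|D\|_2^2=2-2\kappa^2\ge2-2\kappa=\delta^2.$$
By (11), $\|D\|_4\le\|F_z-F_{z'}\|_8\|F_z+F_{z'}\|_8\le2\cdot24^{1/4}\delta$. For $\delta>0$, Hölder's inequality then gives $\|D\|_1\ge\|D\|_2^3/\|D\|_4^2\ge\delta/20$. This proves (12).

Let $\eta=2^{-21}s/r$, and suppose that $d(P_z,P_{z'})<\eta/40$. Translation by $t$ multiplies $z_j'$ by $\omega(-k_jt/N)$. So by (12), $z$ lies within $\eta\sqrt n$ of the vector $(z_j'\,\omega(u+k_jv))_j$ for some $u,v\in[0,1)$.

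Round $u$ and $v$ modulo 1 to equally spaced grids of $\lceil1/\eta\rceil$ and $\lceil p/\eta\rceil$ points. Each coordinate moves by at most $2\pi\eta$. Thus $z$ lies within $8\eta\sqrt n$ of one of at most $8V/\eta^2$ vectors determined by $z'$.

For a fixed vector $\zeta$ with unimodular entries and any $\lambda>0$, Markov's inequality gives
$$\Pr\big[\|z-\zeta\|_2^2\le n\lambda^2\big]\le\Big(e\int_{\mathbb R}\exp(-16\theta^2/\lambda^2)\,d\theta\Big)^n\le(2\lambda)^n.$$
Since $n=s+2$, independent $z,z'$ satisfy
$$\Pr\big[d(P_z,P_{z'})<\eta/40\big]\le\frac{8V}{\eta^2}(16\eta)^{s+2}=2048\Big(\frac{272\,r\eta}s\Big)^s\le\frac12.$$
By (3), $b(g)\ge\eta/160\ge2^{-29}s/r$.

*Part (ii).* Fix a distribution $R$, and let $\alpha(z)=\sum_y\sqrt{R(y)P_z(y)}$. Then $\mathrm{TV}(P_z,R)\ge1-\alpha(z)$.

Each $F_z(y)$ has the law of $S=n^{-1/2}\sum z_j$, so Cauchy–Schwarz gives $\mathbb E\alpha\le\mathbb E|S|^B/\sqrt\gamma$. The moments of $S$ converge to those of a standard complex Gaussian. For even $B$, the bound therefore tends to
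$$\frac{(B/2)!}{\sqrt{B!}}=\binom B{B/2}^{-1/2}.$$
Choose $B$ and then $n_0$ so that $\mathbb E\alpha\le2\delta$ for $n\ge n_0$.

By Cauchy–Schwarz, Hölder and (11),
$$|\alpha(z)-\alpha(z')|\le\|F_z^B-F_{z'}^B\|_2\le B\sqrt{B!/n}\;\|z-z'\|_2.$$
Write $z_j=\omega(\Phi(X_j))$, where the $X_j$ are independent standard normals with distribution function $\Phi$. Then $\alpha$ is an $L$-Lipschitz function of $X$, with $L^2=2\pi B^2B!/n$. Such a function exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2/(2L^2))$ (Boucheron, Lugosi, & Massart, 2013, theorem 5.6).

Hence $\Pr[\alpha>3\delta]\le e^{-an}$, with $a=\delta^2/(4\pi B^2B!)$. A union bound over the $N$ translates of $R$ finishes the proof. ■

### 6.3 Proof of Corollary 4.8

*Lower bounds.* Average over the uniform target and an $r$-blind prior. Whenever the multiplicity is at most $r$, the posterior is the prior. Therefore $\mathcal R\ge(1-\pi_r)\rho(q,r)$, where
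$$\pi_r=\Pr[\text{multiplicity}>r]\le M\Big(\frac{el}{(r+1)M}\Big)^{r+1}.$$
In (b), $\pi_r\to0$.

In (a), let $\delta=l/(M\log q)\to0$, $\kappa=(\log(1/\delta))^{-1/2}$ and $r=\lceil\kappa\log q\rceil$. Then $r=o(\log q)$, and $\pi_r\le q^{A-\kappa\log(\kappa/(e\delta))}\to0$. Apply theorem 4.7(c).

*Upper bound in (b).* The number of inputs seen at least $r$ times has mean asymptotic to $l^r/(r!M^{r-1})$, which tends to infinity. Its variance is at most its mean, because multinomial counts are negatively associated. So this number tends to infinity in probability.

At these inputs, the vectors $(y_i-y_1)_{2\le i\le r}$ are i.i.d. with law $A_rP(0,\cdot)$, whatever $f$ is. Let $\hat P$ minimize the distance from $A_r\hat P(0,\cdot)$ to their empirical law. Then $A_r\hat P-A_rP\to0$ in probability, uniformly in $f$ and $P$.

By compactness, as $\eta\to0$, the largest $d(P,Q)$ among pairs whose decks are within $\eta$ tends to the largest among pairs with equal decks. Apply theorem 4.7(b).

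*Upper bound in (a).* We use a Scheffé tournament (Devroye & Lugosi, 2001). Fix $q$ of the inputs, and let $r=\lfloor l/(2M)\rfloor\gg\log q$. By a Chernoff bound, all of them are seen at least $r$ times with probability tending to 1. Keep $r$ outputs at each.

Fix $\eta\in(0,1)$ and an $\eta$-net in total variation of the distributions on $\mathbb Z_q$, of size at most $(3/\eta)^q$. Each unordered pair $P',Q'$ in the net with $d(P',Q')>4\eta$ holds a contest, as follows.

For each translate of $P'$ and each translate of $Q'$, fix a set on which their probabilities differ by more than $4\eta$. At a given input, the translate whose probability is closer to the empirical frequency beats the other, with ties broken by a fixed rule. The input votes for $P'$ if one translate of $P'$ beats every translate of $Q'$, and likewise for $Q'$. It cannot vote for both. The contest is won with more than $q/2$ votes.

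Let $P'$ be a net point within $\eta$ of the true $P$. Apply Hoeffding's inequality to the translate of $P'$ by $f(x)$. In any one contest, the input $x$ fails to vote for $P'$ with probability at most $q\exp(-2r\eta^2)$, independently over inputs. So $P'$ wins all of its contests except with probability at most
$$(3/\eta)^q\,2^q\,\big(q\exp(-2r\eta^2)\big)^{q/2}\to0.$$
Output any net point that wins all of its contests, or an arbitrary one if there is none. With probability tending to 1, the output is within $4\eta$ of $P'$ in $d$, and hence within $5\eta$ of $P$. Since $\eta$ is arbitrary, $\mathcal R\to0$. ■
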